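# Explore-then-UCB Pricing with Unknown Noise: Elementary Proofs and Improved Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dynamic pricing, a seller learns a linear valuation model and a noise distribution $F$ from purchase decisions alone. Luo, Sun and Liu proved that their *Explore-then-UCB* (ExUCB) policy has regret $\tilde O(d_0^2T^{2/3})$ in dimension $d_0$, under Lipschitz and 2nd-order smoothness assumptions. We give a short, self-contained proof for the same policy, tuning and assumptions, with the better bound $O((d_0+\log T)T^{2/3})$. The regret is controlled linearly by the estimation error truncated at a constant, and two variance computations bound the mean of that truncated error. No concentration of the estimator or the sample covariance is needed, and no linear bandit theory. The same proof gives their $\tilde O(T^{3/4})$ bound for Lipschitz noise. A separate short argument recovers their lower bound with exponent $3/5$.

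## 1 Introduction

A seller who posts prices learns only whether each customer buys. When valuations depend on observed contexts, these answers must reveal both the effect $\theta_0$ of the context and the distribution $F$ of the remaining noise. The ExUCB policy of Luo, Sun and Liu [12] estimates $\theta_0$ from random prices, then runs an upper confidence bound (UCB) rule on a grid of offsets from the estimated valuation. Their main result [12, Theorem 1] bounds its expected regret by $\tilde O(d_0^2T^{2/3})$.

The original proof starts from a high-probability estimation bound that is valid only after a burn-in. It recasts the UCB phase as a perturbed linear bandit, identifies the pricing rule with a modified LinUCB, and applies a regret theorem from [13]. Later papers reach the exponent $2/3$ with other policies and weaker smoothness assumptions. Table 1 lists what these analyses use.

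Table 1: Ingredients of $\tilde O(T^{2/3})$ regret proofs.

| Analysis | Policy | Estimation step | Pricing step |
|---|---|---|---|
| [12, 13] | ExUCB | Tail bound after a burn-in of order $d_0^3$ | Perturbed linear bandit theory |
| [14] | Price elimination | Confidence ellipsoids, elliptical potential | Per-arm intervals, successive elimination |
| [6] | Layered UCB | High-probability regression oracle | Layered data partitioning |
| [17] | Markdown UCB | Covariance and least-squares concentration | Per-arm intervals, probing and redirection |
| This work | ExUCB | Two variances | Per-arm intervals |

Our contributions are as follows.

1. Under **Lipschitz and 2nd-order smoothness** assumptions, we prove the main theorem of [12] and reduce its dimension factor from $d_0^2$ to $d_0$. The whole proof is in Section 5.1. Beyond the Markov and Cauchy–Schwarz inequalities, it quotes only Hoeffding's lemma.

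2. Under the **Lipschitz** assumption alone, the same computation gives [12, Theorem 2]. With a narrower confidence radius and a finer grid, it also gives the exponent $2/3$ of [6, 14] in the present model.

3. Independently of the above, we prove the **lower bound** [12, Theorem 3] without its infinite towers of bump functions.

The main simplification comes from the fact that ExUCB never uses a numerical bound on its estimation error. The policies of [14, 17] do, so their analyses must show that this bound holds with high probability. For ExUCB we charge the regret to the realized error $\varepsilon=\min\{1,\|\hat\theta-\theta_0\|_1\}$. The truncation is free because one-period regret is bounded. After truncation, the normal equations bound $\varepsilon$ on every sample, even when the design is singular.

## 2 Related Works

**Contextual Dynamic Pricing.** The regression identity for uniform prices comes from [4, 5], and the offset grid and weighted index come from [13]. Treating each offset as an arm with bias of order $L\varepsilon$ appears in [14], and [17] has a one-sided version for discontinuous $F$. That this bias need not be added to the index is known from [6, 13]. Higher smoothness is treated in [7] by local polynomials and layered elimination. The results of [6, 7, 14, 17] concern policies other than ExUCB, and they cover settings that we do not, such as adversarial contexts or noise with atoms.

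**Bandit Algorithms.** We use the standard optimism argument [11]. The Gaussian integral in Lemma 2 is the method of mixtures [3]. That lemma and the telescoping logarithm in Proposition 1 are scalar forms of the tools in [1]. Each takes a few lines here, and neither is new.

**Lower Bounds.** Hiding a small peak in a flat revenue curve is a familiar device [7, 10, 15]. To obtain one instance that is hard at infinitely many horizons, [12] nests infinitely many peaks, following [9, 16]. We use Baire's theorem instead, as in the condensation of singularities of Banach and Steinhaus [2].

## 3 Preliminaries

**Problem Setting.** In period $t$ the seller sees $x_t\in\mathbb R^{d_0}$, posts $p_t\ge0$, and observes $y_t=1_{\{v_t\ge p_t\}}$, where $v_t=x_t^\top\theta_0+z_t$. The noises $z_t$ are i.i.d. with CDF $F$, independent of the contexts and of the seller's randomization. The seller knows neither $\theta_0$ nor $F$.

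**Regret Definition.** The expected revenue of price $p$ is $f_t(p)=p\,(1-F(p-x_t^\top\theta_0))$. Let $p_t^*$ maximize $f_t$, and set
$$r_t=f_t(p_t^*)-f_t(p_t),\qquad R_T=\sum_{t=1}^Tr_t .$$

**Technical Assumptions.** These are the five assumptions of [12]. As there, the price cap is $p_{\max}=B$.

**Assumption 1** *$\|x_t\|_\infty\le1$ and $\|\theta_0\|_1\le W$.*

**Assumption 2** *The contexts are i.i.d. With $\bar x_t=(1,x_t^\top)^\top$, the matrix $\Sigma=\mathbb E(\bar x_t\bar x_t^\top)$ satisfies $\Sigma\succ c_0\mathbb I$ for some $c_0>0$.*

**Assumption 3** *$v_t\in[0,B]$, where $B$ is known.*

**Assumption 4** *$F$ is $L$-Lipschitz.*

**Assumption 5** *For every context in the support, $f_t(p_t^*)-f_t(p)\le C(p_t^*-p)^2$ for all $p\in[0,B]$.*

Case **(A)** refers to Assumptions 1–5, and Case **(B)** to Assumptions 1–4.

## 4 Algorithm

We restate the policy of [12]. Its inputs are an integer $\alpha_1\ge1$, constants $C_1,C_2,\lambda>0$, and exponents $\beta,\gamma$.

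**Algorithm 1 (ExUCB).** Episode $k=1,2,\dots$ has length $\ell=2^{k-1}\alpha_1$ and uses only its own data.

1. **(Exploration Phase)** For $n=\lceil C_1\ell^\beta\rceil$ periods, post independent uniform prices from $(0,B)$. Let $(\hat\mu,\hat\theta)$ minimize $\sum_t(By_t-\mu-x_t^\top\theta)^2$ over these periods.
2. **(UCB Phase)** For the remaining $N=\ell-n$ periods, run Algorithm 2 with $d=\lceil C_2N^\gamma\rceil$ arms.

**Algorithm 2 (Inner UCB).** Split $[-\|\hat\theta\|_1,\,B+\|\hat\theta\|_1]$ into $d$ equal cells with midpoints $m_1,\dots,m_d$. For $t=1,\dots,N$:

1. Arm $j$ has price $p_{t,j}=m_j+x_t^\top\hat\theta$, and is *available* if $p_{t,j}\in(0,B)$.
2. Let $\mathcal D_{t,j}=\{s<t:j_s=j\}$ and $V_{t,j}=\lambda+\sum_{s\in\mathcal D_{t,j}}p_s^2$. The index $U_{t,j}$ is $+\infty$ if $\mathcal D_{t,j}$ is empty, and otherwise
$$U_{t,j}=\frac{\sum_{s\in\mathcal D_{t,j}}p_s^2y_s}{V_{t,j}}+\frac{\rho_t}{\sqrt{V_{t,j}}}.$$
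3. Choose an available arm $j_t$ maximizing $p_{t,j}U_{t,j}$, and post $p_t=p_{t,j_t}$.

The radius, written $\sqrt{\beta_t}$ in [12], is
$$\rho_t=\max\Big\{B,\ \sqrt{\lambda d}+B\sqrt{2\log N+d\log\big(1+\tfrac{(t-1)B^2}{\lambda d}\big)}\Big\}.\tag{1}$$

Ties, including those between least-squares solutions, may be broken by any measurable rule. If $n\ge\ell$, the whole episode explores. If no arm is available, any price in $[0,B]$ may be posted.

## 5 Regret Analysis

Dividing prices and valuations by $B$, and $\lambda$ by $B^2$, leaves every index unchanged and divides the regret by $B$. We therefore take $B=1$, so that $p_t^*,r_t\in[0,1]$. By enlarging constants we also take $L,C\ge1$. In both cases,
$$f_t(p_t^*)-f_t(p)\le K|p_t^*-p|^\kappa\qquad\text{for }p\in[0,1].\tag{2}$$
In Case **(A)**, $(K,\kappa)=(C,2)$. In Case **(B)**, $(K,\kappa)=(1+L,1)$, because $f_t$ is $(1+L)$-Lipschitz on $[0,1]$.

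In the upper bounds, $O(\cdot)$ hides only $B,W,L,C,c_0,\alpha_1,C_1,C_2$ and $\lambda$.

### 5.1 Upper Bounds

Fix an episode and put $\varepsilon=\min\{1,\|\hat\theta-\theta_0\|_1\}$. We first bound the mean of $\varepsilon$.

**Lemma 1** *Under Assumptions 1–3, for every exploration length $n\ge1$,*
$$\mathbb E(\varepsilon)\le\frac{2(d_0+1)}{c_0\sqrt n}.$$

**Proof.** Let $\vartheta=(\mathbb Ez_1,\theta_0)$ and $\Delta=(\hat\mu,\hat\theta)-\vartheta$. A uniform price gives $\mathbb E(y_t\mid x_t)=\mathbb E(v_t\mid x_t)=\bar x_t^\top\vartheta$. The normal equations read $\hat\Sigma\Delta=g$, where
$$\hat\Sigma=\frac1n\sum_t\bar x_t\bar x_t^\top,\qquad g=\frac1n\sum_t\bar x_t(y_t-\bar x_t^\top\vartheta).$$
Rewrite them as $\Sigma\Delta=g+(\Sigma-\hat\Sigma)\Delta$, and put $u=\sqrt{d_0+1}\,\|\Delta\|_2\ge\|\hat\theta-\theta_0\|_1$. Taking norms, with $\|\cdot\|_{\rm F}$ the Frobenius norm, gives
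$$c_0u\le\sqrt{d_0+1}\,\|g\|_2+\|\Sigma-\hat\Sigma\|_{\rm F}\,u .$$
Divide by $\max\{1,u\}$ to get
$$c_0\varepsilon\le c_0\min\{1,u\}\le\sqrt{d_0+1}\,\|g\|_2+\|\Sigma-\hat\Sigma\|_{\rm F}.$$
Every entry of $g$ and of $\Sigma-\hat\Sigma$ is an average of $n$ i.i.d. centered variables of variance at most $1$. So each of the two terms on the right has second moment at most $(d_0+1)^2/n$, and hence mean at most $(d_0+1)/\sqrt n$. ∎

In the next two results we condition on everything before the UCB phase, so $\hat\theta$ is fixed. The purchase probability of arm $j$ and its accumulated noise are
$$q_{t,j}=1-F\big(m_j+x_t^\top(\hat\theta-\theta_0)\big),\qquad M_{t,j}=\sum_{s\in\mathcal D_{t,j}}p_s^2(y_s-q_{s,j}).$$

**Lemma 2** *For each $t\le N$ and $j\le d$,*
$$\mathbb P\big(M_{t,j}^2>2V_{t,j}\log N\big)\le N^{-4}\sqrt{1+N/\lambda}.$$

**Proof.** Write $M=M_{t,j}$ and $V=V_{t,j}$. Hoeffding's lemma [8] states that $\mathbb Ee^{b(Y-\mathbb EY)}\le e^{b^2/8}$ for $Y\in[0,1]$ and $b\in\mathbb R$. Fix $a\in\mathbb R$. Apply the lemma to each $y_s$, given the past and the posted price, with $b=ap_s^21_{\{j_s=j\}}$. Since $p_s^4\le p_s^2$, the tower property gives
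$$\mathbb E\,e^{aM-a^2V/8}\le e^{-a^2\lambda/8}.$$
Integrating both sides over $a\in\mathbb R$ yields $\mathbb E\big(\sqrt{8\pi/V}\,e^{2M^2/V}\big)\le\sqrt{8\pi/\lambda}$. As $V\le\lambda+N$, we get $\mathbb Ee^{2M^2/V}\le\sqrt{1+N/\lambda}$. Now apply Markov's inequality at level $N^4$. ∎

**Proposition 1** *Suppose that Assumptions 1, 3 and 4 and inequality (2) hold. Suppose also that $\sqrt\lambda+\sqrt{2\log N}\le\rho_t\le\rho$ for all $t\le N$, where $\rho\ge1$. With $h=(2W+3)/d$, the expected regret of the UCB phase is at most*
$$(4L\varepsilon+Kh^\kappa)N+3\rho\sqrt{dN\log(1+N/\lambda)}+d\big(1+\sqrt{1+1/\lambda}\big).\tag{3}$$

**Proof.** If $\varepsilon=1$ or $h\ge1$, the first term is at least $N$ and we are done. Otherwise $\|\hat\theta\|_1<W+1$, so the prices $p_{t,j}$ are the midpoints of equal cells that are shorter than $h$ and cover $[0,1]$. The interval $(p_t^*-h,p_t^*+h)\cap(0,1)$ has length at least $h$. It therefore contains the price of some available arm $i=i(t)$.

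Call period $t$ *exceptional* if arm $j_t$ is played for the first time, or if the event of Lemma 2 occurs for some $j$. The expected number of such periods is at most $d+dN^{-3}\sqrt{1+N/\lambda}$. Each costs at most $1$, so the last term of (3) covers them.

In any other period the chosen index is finite, so every available arm has a finite index. For such an arm,
$$U_{t,j}-q_{t,j}=\frac{\rho_t}{\sqrt{V_{t,j}}}+\frac{M_{t,j}-\lambda q_{t,j}}{V_{t,j}}+\frac{\sum_{s\in\mathcal D_{t,j}}p_s^2(q_{s,j}-q_{t,j})}{V_{t,j}}.$$
Since $V_{t,j}\ge\lambda$, the second term has absolute value at most $(\sqrt{2\log N}+\sqrt\lambda)/\sqrt{V_{t,j}}$, which is at most the first term. The third has absolute value at most $2L\varepsilon$ by Assumptions 1 and 4. Thus
$$-2L\varepsilon\le U_{t,j}-q_{t,j}\le2L\varepsilon+2\rho/\sqrt{V_{t,j}}.$$
Combining this with (2) and the choice of $j_t$,
$$f_t(p_t^*)-Kh^\kappa\le p_{t,i}q_{t,i}\le p_{t,i}U_{t,i}+2L\varepsilon\le p_tU_{t,j_t}+2L\varepsilon\le f_t(p_t)+4L\varepsilon+\frac{2\rho\,p_t}{\sqrt{V_{t,j_t}}}.$$
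Since also $r_t\le1\le\rho$, we obtain
$$r_t\le4L\varepsilon+Kh^\kappa+2\rho\,\omega_t,\qquad \omega_t=\min\big\{1,\ p_t/\sqrt{V_{t,j_t}}\big\}.$$

The inequality $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$ gives $\omega_t^2\le2\log(V_{t+1,j_t}/V_{t,j_t})$ in every period. These logarithms telescope for each arm, so $\sum_{t\le N}\omega_t^2\le2d\log(1+N/\lambda)$. By Cauchy–Schwarz, $2\rho\sum_t\omega_t$ is at most the middle term of (3). ∎

The two upper bounds now follow from one computation. The first is the main theorem.

**Theorem 1** *Under Assumptions 1–5, Algorithm 1 with $\beta=\frac23$ and $\gamma=\frac16$ satisfies*
$$\mathbb E(R_T)=O\big((d_0+\log T)\,T^{2/3}\big).$$
*In particular, $\mathbb E(R_T)=\tilde O(d_0^2T^{2/3})$.*

**Theorem 2** *Under Assumptions 1–4, Algorithm 1 with $\beta=\frac34$ and $\gamma=\frac14$ satisfies*
$$\mathbb E(R_T)=O\big(d_0T^{5/8}+T^{3/4}\log T\big).$$
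*In particular, $\mathbb E(R_T)=\tilde O(d_0T^{3/4})$.*

**Proof of Theorems 1 and 2.** The exploration phase of an episode of length $\ell$ costs at most $n$. If a UCB phase follows, the radius (1) meets the condition of Proposition 1 with $\rho=\rho_N=O(\sqrt{d\log(2N)})$. Average (3) over $\hat\theta$ using Lemma 1, and use $N\le\ell$. The expected regret of the episode is then
$$O\big(\ell^\beta+d_0\ell^{1-\beta/2}+\ell^{1-\kappa\gamma}+\ell^{1/2+\gamma}\log(2\ell)\big).\tag{4}$$
Table 2 evaluates these terms. Since $r_t\ge0$, we may run the last episode to its end. The episodes that start by time $T$ have doubling lengths, all at most $T+\alpha_1$. Summing the geometric series proves both theorems. ∎

Table 2: The four terms of (4).

| | Exploration | Estimation error | Discretization | $F$-learning |
|---|---|---|---|---|
| Case **(A)** | $\ell^{2/3}$ | $d_0\ell^{2/3}$ | $\ell^{2/3}$ | $\ell^{2/3}\log(2\ell)$ |
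| Case **(B)** | $\ell^{3/4}$ | $d_0\ell^{5/8}$ | $\ell^{3/4}$ | $\ell^{3/4}\log(2\ell)$ |

**Remark 1** Proposition 1 also allows the narrower radius $\rho_t=\sqrt\lambda+\sqrt{2\log N}$. The last term of (4) then becomes $\ell^{(1+\gamma)/2}\log(2\ell)$. With $\beta=\frac23$ and $\gamma=\frac13$, this variant has regret $O((d_0+\log T)T^{2/3})$ already in Case **(B)**. The exponent is known from [6, 14]. Here it is reached without elimination, layering or knowledge of $L$.

### 5.2 Lower Bound

Nothing in this subsection is needed for Theorems 1 and 2. We work with convex demand curves, for which Assumption 5 is automatic and a peak can be added by taking the maximum with a line.

**Theorem 3** *For every policy and every $\delta>0$, some fixed instance satisfying Assumptions 1–5 has $\sup_T\mathbb E(R_T)/T^{3/5-\delta}=\infty$.*

**Proof.** *The instances.* Take $\theta_0=0$ and contexts uniform on $[-1,1]^{d_0}$. Let $\mathcal S$ be the set of convex, nonincreasing, $2$-Lipschitz functions $S$ on $[0,1]$ with $S(0)=1$ and $S(1)=0$. It is complete in the supremum norm. Each $S\in\mathcal S$ defines a noise CDF $F=1-S$ on $[0,1]$ satisfying Assumptions 1–4.

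Let $a^*\in(0,1)$ be any maximizer of $pS(p)$, with value $b>0$. Define the lines
$$\tau_a(p)=\frac ba\Big(2-\frac pa\Big),\qquad\text{so that}\qquad p\,\tau_a(p)=b-\frac b{a^2}(p-a)^2 .$$
If $\tau$ is a supporting line of $S$ at $a^*$, then $p\tau(p)$ attains its maximum $b$ at $a^*$, which forces $\tau=\tau_{a^*}$. Its slope is at least $-2$, so $b/(a^*)^2\le2$ and $pS(p)\ge b-2(p-a^*)^2$. Hence Assumption 5 holds with $C=2$.

*Reduction to one horizon.* For integers $n\ge1$, let
$$\mathcal A_n=\{S\in\mathcal S:\ \mathbb E_S(R_T)\le nT^{3/5-\delta}\text{ for all }T\}.$$
Runs under $S$ and $S'$ can be coupled to agree up to time $T$ except with probability at most $T\|S-S'\|_\infty$. The regret of a fixed price differs by at most $2\|S-S'\|_\infty$. So $\mathbb E_S(R_T)$ is continuous in $S$, and $\mathcal A_n$ is closed.

By Baire's theorem, a nonempty complete metric space is not a countable union of closed sets with empty interior. The strictly convex members of $\mathcal S$ are dense, as one sees by mixing with $(1-p)^2$. It therefore suffices to fix $n$, a strictly convex $S$ and $\eta>0$, and to find a member of $\mathcal S\setminus\mathcal A_n$ within distance $\eta$ of $S$.

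*Adding one peak.* The line $\tau_{a^*}$ lies strictly below $S$ at $0$ and $1$. Choose a closed interval $I\subset(0,1)$ around $a^*$ so short that, for all $a\in I$ and all small $w\ge0$, the line $(1+w^2)\tau_a$ lies below $S$ at $0$ and $1$ and below $S+\eta$ on $[0,1]$. Put
$$S_0=\max\Big\{S,\ \sup_{a\in I}\tau_a\Big\},\qquad S_a=\max\big\{S_0,\ (1+w^2)\tau_a\big\}.$$
These functions are convex, lie between $S$ and $S+\eta$, and agree with $S$ at $0$ and $1$. Their slopes thus stay in $[-2,0]$, and they belong to $\mathcal S$. Moreover, $pS_0(p)\le b$ everywhere, with equality on $I$.

Suppose that $J_a=(a-w,a+w)\subset I$. The concave function $(1+w^2)\tau_a-S_0$ is positive at $a$. It is negative at $a\pm w$, because $(1+w^2)(1-w^2/a^2)<1$. Hence $S_a=S_0$ outside $J_a$. Under $S_a$ the optimal revenue is $b(1+w^2)$, so each price outside $J_a$ costs at least $bw^2$.

On $J_a$ we have $0\le S_a-S_0\le w^2$ and $b/p\le S_a(p)\le1-p$, the last by convexity. Thus $S_a(1-S_a)\ge b$ there. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, so $\mathrm{kl}(S_0(p),S_a(p))\le w^4/b$ on $J_a$.

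*The policy misses the peak.* Take $w=T^{-1/5-\delta/3}$ with $T$ large. The interval $I$ contains $k=\lfloor|I|/(2w)\rfloor$ disjoint intervals $J_a$. Let $T_a$ count the prices posted in $J_a$ up to time $T$. One of these intervals has $\mathbb E_{S_0}(T_a)\le T/k$.

By the chain rule, the Kullback–Leibler divergence between the laws of the runs under $S_0$ and $S_a$ is at most $w^4T/(bk)$. Pinsker's inequality says that the means of a $[0,1]$-valued variable under two laws differ by at most $\sqrt{\mathrm{KL}/2}$ [11]. Therefore
$$\frac{\mathbb E_{S_a}(T_a)}T\le\frac1k+\sqrt{\frac{w^4T}{2bk}}.$$
This tends to $0$, because $1/k=O(w)$ and $w^5T\to0$. For large $T$ we conclude that
$$\mathbb E_{S_a}(R_T)\ge\tfrac12bw^2T=\tfrac12b\,T^{3/5-2\delta/3}>nT^{3/5-\delta},$$
so $S_a\notin\mathcal A_n$. ∎

**Remark 2** The hard instance can be chosen to have a unique optimal price. The curves with two optimal prices at distance at least $1/n$ form a closed set that contains no $S_a$, so this set may be added to $\mathcal A_n$.

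## 6 Conclusion

The $T^{2/3}$ guarantee for ExUCB follows from a first-moment bound on the truncated estimation error and a direct reading of the UCB index. The argument covers the policy as Luo, Sun and Liu defined it, treats both smoothness cases at once, and improves the dependence on the dimension. Their lower bound needs only one peak at a time. We do not address the gap between the exponents $3/5$ and $2/3$ under Assumptions 1–5.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] S. Banach and H. Steinhaus. Sur le principe de la condensation de singularités. *Fundamenta Mathematicae*, 1927.

[3] V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

[4] J. Fan, Y. Guo and M. Yu. Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association*, 2024.

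[5] N. Golrezaei, A. Javanmard and V. Mirrokni. Dynamic incentive-aware learning: robust pricing in contextual auctions. *Operations Research*, 2021.

[6] X. Gong, W. You and J. Zhang. Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.

[7] X. Gong, Z. Zhang, Z. Miao and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[9] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

[10] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] Y. Luo, W. W. Sun and Y. Liu. Contextual dynamic pricing with unknown noise: Explore-then-UCB strategy and improved regrets. *NeurIPS*, 2022.

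[13] Y. Luo, W. W. Sun and Y. Liu. Distribution-free contextual dynamic pricing. *Mathematics of Operations Research*, 2024. arXiv:2109.07340.

[14] M. Tullii, S. Gaucher, N. Merlis and V. Perchet. Improved algorithms for contextual dynamic pricing. *NeurIPS*, 2024. arXiv:2406.11316.

[15] Y. Wang, B. Chen and D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 2021.

[16] J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: linear policies vs linear valuation with unknown noise. *AISTATS*, 2022. arXiv:2201.11341.

[17] J. Xu and Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
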